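# Reserved Memory Optimization for Deep Network Training: One Copy per Tensor Is Sufficient and Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Checkpoint selection algorithms minimize *allocated* memory, the total size of the tensors that are live at the same time. A device must supply *reserved* memory, which also contains the holes between those tensors. If tensors never move, polynomially large waste can be unavoidable even when the schedule is known in advance. This paper determines how much copying is needed to remove that waste.

Consider any schedule of any computation graph, with $n$ tensors of size at most $h$ and peak allocated memory $L$. We first give a deterministic polynomial-time algorithm that places the schedule in $L+O(h\log^5 n)$ contiguous memory and copies every tensor at most once. We then show that one copy is the exact threshold. For every fixed $\delta>0$, there are schedules with only two tensor sizes on which copying at most a $1-\delta$ fraction of the data requires $L+h\,n^{\Omega(\delta)}$ memory.

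## 1. Introduction

### 1.1. The Fragmentation Problem in Deep Learning

Rematerialization reduces the memory needed for training by discarding intermediate tensors and recomputing them later [5]. Many algorithms choose which tensors to keep [9, 12, 13, 16]. Hong et al. [12] derive an objective that closely matches the allocated memory reported by PyTorch, and minimize it in linear time for linear networks. They close with two directions: to reduce the memory that the platform reserves, and to handle general networks with thousands of layers.

The two directions are related. All of these objectives add up the sizes of live tensors, but each tensor also needs a contiguous range of addresses. In a checkpointed linear network, tensors are released almost in last-in, first-out order, so a stack wastes little. In a general network, the order of release can be unrelated to the order of creation. The best fixed placement can then waste an amount that grows polynomially with the number of live tensors [4].

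A planner can recover this memory by copying tensors to new addresses. How much copying makes the sum of live sizes an accurate measure of the memory required?

We show that the answer is one copy per tensor.

- One copy of each tensor reduces the waste to $O(h\log^5 n)$ on every schedule (Theorem 1). With $1+2h/L$ copies per word on average, $n$ can be replaced by $L/h$ (Theorem 2).
- With $1-\delta$ copies per word on average, the waste remains polynomial in the worst case, however the copies are distributed (Theorem 3).

### 1.2. Analysis of Memory Placement

A schedule produces a *trace* of $n\ge2$ tensors. Tensor $j$ has a size of $d_j$ words, where $1\le d_j\le h$, and is *live* during an interval $[a_j,b_j]$ of steps. A recomputed value counts as a new tensor, as does a gradient or a workspace.

The *load* of a step is the total size of its live tensors, and $L$ is the maximum load. We write $V=\sum_j d_j$ and $K=L/h$. Logarithms have base 2.

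A *plan* with reserved memory $M$ gives tensor $j$ an integer address $x_j(t)$ at each step $t\in[a_j,b_j]$. At every step, the ranges $[x_j(t),x_j(t)+d_j)$ must be disjoint subsets of $[0,M)$. The *slack* of the plan is $M-L$.

Tensor $j$ is *copied* whenever $x_j(t)\ne x_j(t-1)$. The *copy ratio* is the total size of all copies divided by $V$. A ratio of one means that the plan copies as many words as the schedule creates.

As in the literature on memory reallocation [8, 14, 15], several tensors may be copied between the same two steps. This does not require a second buffer. The map from old to new word addresses is injective, so it decomposes into paths and cycles. Following these with one spare word writes each destination once.

## 2. Related Work

In this section, we review earlier work according to whether it models addresses and whether it lets tensors move.

### 2.1. Minimizing allocated memory

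Chen et al. [5] train a uniform chain in memory proportional to the square root of its depth, using one extra forward pass. Later methods handle unequal layers and general graphs [9, 12, 13, 16]. Their objectives do not include addresses. OLLA [17] optimizes lifetimes and addresses by integer programming, and Coop [18] uses heuristics that take contiguity into account when evicting tensors.

### 2.2. Placing tensors without copying

Finding the best plan without copies is the *dynamic storage allocation* problem. Gergov [11] showed that $3L$ memory always suffices. Buchsbaum et al. [4] obtained slack $O(hK^{6/7})$ and constructed traces that need slack $\Omega(hK^{1/2-\varepsilon})$. Theirs is the closest earlier work, since it studies the same gap with the same advance knowledge of the trace.

### 2.3. Placing tensors with copying

Relocation has mainly been studied online. Bendersky and Petrank [3] consider allocators that may move a fixed fraction of the allocated volume, which is our copy ratio. Bender et al. [2] maintain memory within a factor $1+\varepsilon$ of the load.

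With an $\varepsilon$ fraction of memory free, Kuszmaul [15] obtains expected copying overhead $O(\log(1/\varepsilon))$ for objects of size at most $\varepsilon^4M$. Jin [14] obtains polylogarithmic overhead for all sizes. Farach-Colton et al. [8] prove an $\Omega(\log(1/\varepsilon))$ lower bound, even offline, for allocators whose footprint must follow the current load. The slack in their construction is much smaller than one object.

Our proofs use several existing ideas. The grouping in Section 3.1 is the classical interval tree [7]. The anchor rule in Lemma 2 is a tree version of unsplittable flow rounding [6]. The use of two nearly equal sizes comes from [8], and our counting argument is in the tradition of lower bounds for permuting [1, 10].

### 2.4. Summary

Table 1 compares the guarantees. We know of no earlier result with a constant copy ratio and slack $hK^{o(1)}$.

| Work | Trace known in advance | Copy ratio | Slack |
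|---|---|---|---|
| Gergov [11] | yes | $0$ | $2L$ |
| Buchsbaum et al. [4] | yes | $0$ | $O(hK^{6/7})$ |
| Kuszmaul [15] | no | $O(\log K)$, expected | $O(hK^{3/4})$ |
| Jin [14] | no | $\log^{O(1)}K$, expected | $O(h)$ |
| Theorem 1 | yes | at most $1$ for every tensor | $O(h\log^5 n)$ |
| Theorem 2 | yes | $1+2/K$ | $O(h\log^5K)$ |
| Theorem 3 (lower bound) | yes | $1-\delta$ | $hK^{\Omega(\delta)}$ |

*Table 1: Worst-case guarantees for contiguous placement.*

## 3. One-Copy Placement Problem

### 3.1. Problem Definition

The *one-copy placement problem* asks for a plan of small slack that copies each tensor at most once.

We discard every step at which no tensor is created, since it can reuse the preceding layout. This leaves $T\le n$ steps, numbered from 1. Let $k$ be the least integer with $T<2^k$. Add empty steps so that the steps are $0,\dots,2^k$.

Arrange the steps $1,\dots,2^k-1$ in a complete binary search tree. Each step $p$ is the midpoint of a *window* $[l_p,r_p]$. The root has window $[0,2^k]$, and the children of a node have the two halves of its window. We use two properties of this tree.

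- Each of $l_p,r_p$ is a proper ancestor of $p$, or is $0$ or $2^k$.
- The steps strictly inside the window are $p$ and its descendants. Thus a step lies strictly inside at most $k$ windows.

The *pivot* of a tensor is the step of least depth in its lifetime. *Group $p$* consists of the tensors with pivot $p$. Their lifetimes contain $p$ and lie strictly inside its window. The load $\lambda_p(t)$ of the group therefore grows until step $p$ and shrinks afterwards. We will copy the group immediately after step $p$.

Up to $k$ groups grow and shrink at the same time, passing memory to one another. This can cut each group's memory into many pieces, and every piece can waste almost $h$ words. The algorithm avoids this loss through two observations.

- Memory can be passed between groups so that each group always holds few intervals.
- Tensors can be packed into a growing region at a cost that depends on its current number of intervals, however many have appeared and merged before.

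Divide memory into *pages* of $h$ words. Tensors may cross page boundaries. A *run* of a set of pages is a maximal interval in that set. Define

$$P=4k^3,\qquad N=\lfloor L/h\rfloor+k(2qP+1),\tag{1}$$

where $q$ is the least positive integer for which $N\le2^q$. Then $q=O(\log(K+k))$. We use pages $0,\dots,N-1$, and give group $p$ the *demand*

$$f_p(t)=\begin{cases}\lceil\lambda_p(t)/h\rceil+2qP,& l_p<t<r_p,\\ 0,&\text{otherwise.}\end{cases}\tag{2}$$

The demand is nondecreasing up to step $p$ and nonincreasing afterwards. At each step, the demands sum to at most $N$.

### 3.2. The First Observation

A *coloring* assigns each page $y$ at each step $t$ a color $\chi(y,t)$, which is either a group or *blank*. It is *valid* if the following conditions hold.

1. Exactly $f_p(t)$ pages have color $p$ at step $t$.
2. A page with color $p$ at step $t$ also has that color at step $t+1$ if $t<p$, and at step $t-1$ if $t>p$.

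Write $R_p(t)$ for the set of pages with color $p$ at step $t$. Condition 2 says that this set grows until step $p$ and shrinks afterwards.

**Lemma 1.** *There is a valid coloring in which every $R_p(t)$ has at most $P$ runs.*

*Proof.* First construct any valid coloring. Proceed through the steps, turning the surplus pages of shrinking groups blank and then giving blank pages to growing groups. There are enough pages because the total demand is at most $N$.

Validity depends only on the multisets

$$\{(\chi(y,t),\chi(y,t+1)):0\le y<N\},\qquad 0\le t<2^k.\tag{3}$$

We rearrange the coloring while preserving these multisets.

Visit the tree from the root downwards. At node $p$, divide the pages into *classes* according to the pair $(\chi(y,l_p),\chi(y,r_p))$. Call the sequence $(\chi(y,t))_{l_p<t<r_p}$ the *history* of page $y$. Within each class, permute the histories so that, in address order within the class, equal colors at step $p$ are consecutive. We call this operation *sorting at $p$*.

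The pages of a class agree at both ends of the window, so sorting preserves (3). It changes only steps strictly inside the window. In particular, the colors at $l_p$, $p$ and $r_p$ never change after we sort at $p$.

There are at most $k^2$ classes. Indeed, each endpoint of the window lies strictly inside at most $k-1$ windows, so it has at most $k$ colors, including blank.

Each class has at most four colors at step $p$. Such a color is blank, $p$, or a proper ancestor $p'$ of $p$. If $p'\ge r_p$, condition 2 forces it to be the class's color at $r_p$. Otherwise $p'\le l_p$, and it is the class's color at $l_p$.

Define the set of *cuts* at step $t$ in the final coloring by

$$C(t)=\{y:\chi(y,t)\ne\chi(y+1,t)\}.$$

If $y\notin C(l_p)\cup C(r_p)$, then $y$ and $y+1$ are consecutive members of one class. Each sorted class changes color at most three times. Hence

$$|C(p)\setminus(C(l_p)\cup C(r_p))|\le3k^2.\tag{4}$$

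The sets $C(0)$ and $C(2^k)$ are empty. By (4), each node on the path from the root to $p$ contributes at most $3k^2$ cuts that do not occur at its ancestors. The path has at most $k$ nodes, so $|C(p)|\le3k^3$. Every color therefore has at most $3k^3+1\le P$ runs at every step. ∎

Sorting takes place during planning. It changes which pages will be used and causes no copy during execution.

### 3.3. The Second Observation

Lemma 1 bounds the number of runs at one step. Over the life of a group, many more runs may appear and merge. Filling each run separately could leave a hole at every merge. We instead choose approximate positions for all the tensors and then resolve their overlaps together.

**Lemma 2.** *Let $R_1\subseteq\dots\subseteq R_s$ be subsets of the pages $0,\dots,2^q-1$, each with at most $P$ runs. Suppose that tensors of sizes $d_1,\dots,d_s\le h$ satisfy*

$$|R_j|\ge\frac{d_1+\dots+d_j}{h}+2qP\qquad\text{for every }j.\tag{5}$$

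*Then the tensors can be given disjoint contiguous address ranges, with tensor $j$ inside the pages of $R_j$.*

*Proof.* Let

$$E_j=\{y:\{y,y+1,\dots,y+2q\}\subseteq R_j\}.$$

Each run of $R_j$ loses at most $2q$ pages, so (5) gives $h|E_j|\ge d_1+\dots+d_j$.

We assign an *anchor* page $y_j\in E_j$ to each tensor, in the order $j=1,\dots,s$. Consider the binary tree of dyadic blocks of pages. When processing tensor $j$, define the *excess* of block $B$ to be

$$\sum_{i<j:\ y_i\in B}d_i-h|E_j\cap B|.$$

The root has negative excess. The excess of a block is the sum of those of its children, so we can descend through blocks of negative excess to a single page. That page belongs to $E_j$, and we choose it as $y_j$.

Just before the last tensor was anchored in a block $B$, the excess of $B$ was negative. The total size anchored in $B$ is therefore at most $h|B|+h$. Every interval $I$ of pages is a disjoint union of at most $2q$ dyadic blocks. Thus

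$$\sum_{j:\ y_j\in I}d_j\le h(|I|+2q).\tag{6}$$

Now process the tensors in order of their anchors. Place tensor $j$ at address $hy_j$ or at the end of the preceding tensor, whichever is larger. The resulting ranges are disjoint.

Fix tensor $j$. Let $i$ be the last tensor in this order, up to and including $j$, that was placed exactly at $hy_i$. The tensors from $i$ through $j$ are packed without holes, and their anchors lie in $[y_i,y_j]$. By (6), tensor $j$ ends no later than

$$hy_i+h(y_j-y_i+1+2q)=h(y_j+2q+1).$$

It therefore lies in pages $y_j,\dots,y_j+2q$, all of which belong to $R_j$. ∎

### 3.4. The One-Copy Algorithm

Algorithm 1 combines the two observations.

> **Algorithm 1: One-Copy Placement**
>
> **Input:** A trace.
> **Output:** A plan that copies each tensor at most once.
>
> 1. Form the groups and compute their demands by (2).
> 2. Construct a valid coloring, and sort it at every node from the root downwards.
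> 3. For each group $p$:
>    - Order its tensors by increasing $a_j$. Apply Lemma 2 with $R_j=R_p(a_j)$ to obtain their *first addresses*.
>    - Order its tensors by decreasing $b_j$. Apply Lemma 2 with $R_j=R_p(b_j)$ to obtain their *second addresses*.
> 4. Give each live tensor its first address up to and including its pivot, and its second address afterwards.

**Theorem 1.** *Every trace has a plan that copies each tensor at most once and has reserved memory at most*

$$L+hk(8qk^3+1)=L+O(h\log^5n).$$

*Algorithm 1 finds this plan in $O(n^2\log n)$ arithmetic operations.*

*Proof.* We first check the applications of Lemma 2. For the first addresses, the sets $R_p(a_j)$ are nested by condition 2. Tensor $j$ and all its predecessors in the order are live at step $a_j$, since their lifetimes contain $p$. Equation (2) therefore gives (5). The same argument applies to the second addresses with time reversed.

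If $a_j\le t\le p$, tensor $j$ lies in $R_p(a_j)\subseteq R_p(t)$. If $p<t\le b_j$, it lies in $R_p(b_j)\subseteq R_p(t)$. Live tensors from different groups thus occupy pages of different colors.

Within one group, the live tensors either all use first addresses or all use second addresses. They are disjoint by Lemma 2. The plan is therefore valid, and each tensor changes address at most once. It uses $hN$ words, and $k,q=O(\log n)$ because $T,K\le n$.

The coloring is a table with $O(n^2)$ entries. With bucket sorting, each of the $k$ tree levels takes time linear in this table. Recomputing all block excesses for each tensor takes $O(n^2)$ time in total. ∎

### 3.5. Long Traces

If we count copies on average, the slack need not depend on the length of the trace.

**Theorem 2.** *Every trace with $K\ge2$ has a plan with slack $O(h\log^5K)$ and copy ratio at most $1+2/K$.*

*Proof.* Divide the steps greedily into *rounds*. Extend a round as long as the total size created after its first step is at most $h$. The tensors live anywhere in one round then have total size at most $L+h$.

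Between the first step of a round (excluded) and the first step of the next (included), more than $h$ words are created. There are therefore at most $V/h$ boundaries between rounds.

Divide the rounds into *epochs* of $\lceil K^2\rceil$ rounds, with a possibly shorter last epoch. Cut lifetimes at epoch boundaries. Apply Algorithm 1 to each epoch, treating its rounds as steps. Now $k,q=O(\log K)$, which gives the stated slack.

There are at most $V/(hK^2)$ epoch boundaries. At most $L$ words cross each one. These words may be copied at the boundary and once more in the following epoch. The total size of all copies is at most

$$V+2L\cdot\frac{V}{hK^2}=(1+2/K)V.\qquad∎$$

## 4. Placement with Less Than One Copy

### 4.1. The Hard Traces

Fix integers $h\ge4$, $m\ge3$ and $1\le W\le m$. We construct a family of traces and study their plans with slack $W$.

There are $h+2$ *generations* of tensors, numbered $0,\dots,h+1$. Tensors in generation $i$ have size $s_i=h$ if $i$ is even and $s_i=h-1$ if $i$ is odd. They are labeled $(i,c,u)$, where

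$$1\le c\le h(h-1)/s_i,\qquad 1\le u\le m.$$

The steps are $0,\dots,T$, where $T=(h+1)m$. *Transition $t$* leads from step $t-1$ to step $t$. The transitions form consecutive *phases* $1,\dots,h+1$, each of length $m$.

Tensor $(i,c,u)$ is created at the $u$-th transition of phase $i$. It is freed at the $\pi_{i,c}(u)$-th transition of phase $i+1$, where $\pi_{i,c}$ is a permutation of $\{1,\dots,m\}$. The exceptions are that generation 0 is live from the start and generation $h+1$ remains live to the end.

We fix each $\pi_{0,c}$ to be the identity. The family contains one labeled trace for every choice of the permutations in generations $1,\dots,h$.

Each transition frees $h(h-1)$ words and creates the same number. Every step therefore has load exactly $L=h(h-1)m$. A plan with reserved memory $M=L+W$ has exactly $W$ vacant words at every step. We also have

$$h^2m\le n\le h(h+2)m,\qquad T\le n,\qquad M\le h^2m.\tag{7}$$

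The first and last generations contain at most $2hm\le2n/h$ tensors. Since $m!\ge(m/e)^m$, the family has at least

$$(m/e)^{(1-2/h)n}\tag{8}$$

members.

Identifying a member thus takes about $\log m$ bits per tensor. We will show that a plan identifies its trace using about $\log m$ bits per *copy*, together with lower-order information.

### 4.2. The First Observation

Fix a plan. Its *operations* are creations, frees and copies. A creation has a *target* range, a free has a *source* range, and a copy has both. Within a transition, we regard all sources as vacated before any target is filled.

For each phase, form a directed multigraph on its operations. Whenever operation $v$ vacates a word and operation $v'$ is the next to fill that word in the same phase, add an edge from $v$ to $v'$. Loops are allowed.

Call a source or target word *unmatched* if it gives no edge. An unmatched target word was vacant at the start of the phase and is being filled for the first time. An unmatched source word remains vacant until the end of the phase. Each phase therefore has at most $2W$ unmatched words.

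Components below are weakly connected components. A component is *pure* if it contains only copies and has no unmatched word.

**Lemma 3.** *Over all phases, at most $4n/h$ components are not pure.*

*Proof.* In one phase, at most $2W$ components contain an unmatched word.

In every other component, the total source size equals the total target size. Each copy contributes equally to both totals. The component therefore frees and creates the same number of words.

Within a phase, all freed tensors have one of the sizes $h-1,h$, and all created tensors have the other. These sizes are coprime, so the common total is a multiple of $h(h-1)$. It is positive unless the component is pure. Since the phase creates $h(h-1)m$ words, at most $m$ of these components are not pure.

Summing over the phases gives at most

$$(h+1)(m+2W)\le3(h+1)m\le4hm\le4n/h.\qquad∎$$

### 4.3. The Second Observation

Operations joined by an edge have nearby addresses. They are also close in time on average, because few words are vacant. This gives a short description of the plan.

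**Lemma 4.** *Let $\mu\le n$. The number of traces in the family that have a plan with slack $W$ and at most $\mu$ copies is at most*

$$2^{13n}\,(80h^2W)^{4n}\,(h^2m)^{\mu+4n/h}.\tag{9}$$

*Proof.* Fix such a plan. Every vertex of a pure component has an outgoing edge, so the component contains a directed cycle. Choose a copy on the cycle and split it into two vertices: a *source half* with its outgoing edges and a *target half* with its incoming edges. The cycle becomes a path between the halves, so the component remains connected.

Do this in every pure component. Then choose a rooted spanning tree in every component of every phase, and order the trees by the transitions of their roots. The resulting forest has at most $2n+2\mu\le4n$ vertices.

We record the following information.

1. **The shape of the forest.** Write it as a balanced parenthesis string and pad with closing parentheses to length $8n$. There are at most $2^{8n}$ possibilities.

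2. **Local information at each vertex.** Record which of the five kinds it is: creation, free, copy, source half or target half. For a creation, record the label $c$. For a nonroot, record whether the edge to its parent meets the parent's source or target. Also record the difference between the starting addresses of the two ranges joined by this edge. They share a word, so the difference lies in $(-h,h)$. There are at most $(5\cdot h\cdot2\cdot2h)^{4n}=(20h^2)^{4n}$ possibilities.

3. **The transitions of the roots.** They form a nondecreasing sequence of known length at most $4n$, with values in $\{1,\dots,T\}$. There are at most $2^{4n+T}\le2^{5n}$ possibilities.

4. **The delay along each tree edge.** An edge from transition $t$ to transition $t'$ has delay $t'-t$. Its word is vacant at steps $t,\dots,t'-1$. Different edges account for different pairs of a word and a step, so the delays sum to at most $WT\le Wn$. The number of possibilities is at most
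$$\binom{Wn+4n}{4n}\le\left(\frac{e(W+4)}4\right)^{4n}\le(4W)^{4n}.$$

5. **The remaining addresses.** Record one address for each root, using its source if it has one. For each unsplit copy, record its other address, the one not supplied by its parent edge or by being a root. In a pure component, the address saved by splitting a copy pays for the root. By Lemma 3, at most $\mu+4n/h$ addresses are recorded. Each has at most $h^2m$ possible values.

The product of these bounds is (9). It remains to show that the record determines the trace.

Working downwards from the roots, we recover the transition and addresses of every vertex. A tree that contains halves contains exactly one of each kind, so we can rejoin them. We now know all the operations.

The transition and label of a creation identify its tensor $(i,c,u)$. If a tensor is placed at address $x$ at transition $t$, its next operation is the first one after transition $t$ with source address $x$. No other tensor can have that address in the meantime. We can therefore follow each tensor of generations $1,\dots,h$ until it is freed, and recover every $\pi_{i,c}$. ∎

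### 4.4. The Lower Bound

**Theorem 3.** *For all integers $h\ge4$, $m\ge3$ and $1\le W\le m$, there is a trace with tensor sizes $h-1,h$ and maximum load $h(h-1)m$ on which every plan with slack at most $W$ has copy ratio at least*

$$1-\frac7h-\frac{4\log W+12\log h+41}{\log m}.\tag{10}$$

*In particular, for every fixed $0<\delta<1$, there are arbitrarily large traces on which copy ratio at most $1-\delta$ requires slack greater than $h\,n^{\delta/13}\ge hK^{\delta/13}$.*

*Proof.* For each trace in the family, consider the minimum number of copies in a plan with slack $W$. Choose a trace for which this number is largest, and call the number $\mu$.

Each copy has size at least $h-1$, while $V\le nh$. Every plan for this trace with slack at most $W$ therefore has copy ratio at least $(1-1/h)\mu/n$. If $\mu>n$, this proves (10).

Otherwise Lemma 4 covers the whole family, so (8) is at most (9). Take logarithms and use $\mu+4n/h\le2n$ to obtain

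$$(\mu+4n/h)\log m\ge(1-2/h)n\log m-n(4\log W+12\log h+41).$$

The constant follows from $\log e+13+4\log80<41$. Hence

$$\frac\mu n\ge1-\frac6h-\frac{4\log W+12\log h+41}{\log m}.$$

Since $(1-1/h)\mu/n\ge\mu/n-1/h$, this proves (10).

For the last statement, set $h=\lceil21/\delta\rceil$ and $W=\lfloor m^{\delta/12}\rfloor$. For all sufficiently large $m$, expression (10) exceeds $1-\delta$, and (7) gives $W\ge h\,n^{\delta/13}$. ∎

The bound also applies to large tensors. If every size is multiplied by an integer $z$, we may round all addresses down to multiples of $z$. This preserves disjointness and introduces no copies, so the required slack scales with the sizes.

## 5. Consequences for Checkpoint Selection

### 5.1. Allocated versus Reserved Memory

Theorem 1 applies to the output of any checkpoint selection algorithm. It changes neither the checkpoints nor the order of operations, and it copies no more words than the schedule creates.

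Reserved memory is always at least allocated memory. Suppose that a schedule minimizes allocated memory within some class of schedules. After Algorithm 1, its reserved memory is within $O(h\log^5n)$ of that of every schedule in the class, even if the competitor may copy without limit. Here $h$ and $n$ refer to the chosen schedule. Once one copy is allowed, checkpoint selection and address assignment can be solved separately at this additive cost.

### 5.2. The Threshold

Take $h=\lceil\log m\rceil$ in Theorem 3. Then $K=(h-1)m$, and slack $hK^{o(1)}$ forces copy ratio $1-o(1)$. Together with Theorem 2, this shows that the optimal worst-case copy ratio is $1\pm o(1)$ for slack between a sufficiently large multiple of $h\log^5K$ and $hK^{o(1)}$.

The hard traces also arise from computation graphs. Let the $t$-th operation read the tensors freed at transition $t$ and produce those created there. Keeping inputs live while outputs are written raises the maximum load by $h(h-1)$. A plan for this schedule with slack $W$ restricts to a plan for the original trace with slack $W+h(h-1)$ and no additional copies. The threshold is therefore unchanged.

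## 6. Conclusion and Future Work

We determined how much copying is needed for reserved memory to follow allocated memory on arbitrary schedules. One copy per tensor leaves only polylogarithmic waste, measured in units of the largest tensor. Any fixed smaller average leaves polynomial waste in the worst case.

These results are asymptotic, and we report no experiments. The constants in Theorem 1 are large, and the bound gives no useful guarantee when one tensor occupies a substantial fraction of memory. We do not know the best power of the logarithm, or whether one copy permits slack $O(h)$. It also remains open whether copy ratio $1-\delta$ is always achievable with slack $h\,n^{O(\delta)}$, and how much copying is needed if tensors must be moved one at a time into vacant ranges.

## References

[1] A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. *Communications of the ACM*, 1988.

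[2] M. A. Bender, M. Farach-Colton, S. P. Fekete, J. T. Fineman and S. Gilbert. Cost-oblivious storage reallocation. *ACM Transactions on Algorithms*, 2017.

[3] A. Bendersky and E. Petrank. Space overhead bounds for dynamic memory management with partial compaction. *POPL*, 2011.

[4] A. L. Buchsbaum, H. Karloff, C. Kenyon, N. Reingold and M. Thorup. OPT versus LOAD in dynamic storage allocation. *SIAM Journal on Computing*, 2004.

[5] T. Chen, B. Xu, C. Zhang and C. Guestrin. Training deep nets with sublinear memory cost. arXiv:1604.06174, 2016.

[6] Y. Dinitz, N. Garg and M. X. Goemans. On the single-source unsplittable flow problem. *Combinatorica*, 1999.

[7] H. Edelsbrunner. A new approach to rectangle intersections, Part I. *International Journal of Computer Mathematics*, 1983.

[8] M. Farach-Colton, W. Kuszmaul, N. Sheffield and A. Westover. A nearly quadratic improvement for memory reallocation. *SPAA*, 2024.

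[9] J. Feng and D. Huang. Optimal gradient checkpoint search for arbitrary computation graphs. *CVPR*, 2021.

[10] R. W. Floyd. Permuting information in idealized two-level storage. In *Complexity of Computer Computations*, 1972.

[11] J. Gergov. Algorithms for compile-time memory optimization. *SODA*, 1999.

[12] D.-Y. Hong, T.-H. Tsai, N. Wang, P. Liu and J.-J. Wu. GPU memory usage optimization for backward propagation in deep network training. *Journal of Parallel and Distributed Computing*, 2025. arXiv:2502.12499.

[13] P. Jain et al. Checkmate: Breaking the memory wall with optimal tensor rematerialization. *MLSys*, 2020.

[14] C. Jin. Memory reallocation with polylogarithmic overhead. arXiv:2602.15417, 2026.

[15] W. Kuszmaul. Strongly history-independent storage allocation: New upper and lower bounds. *FOCS*, 2023.

[16] M. Kusumoto, T. Inoue, G. Watanabe, T. Akiba and M. Koyama. A graph theoretic framework of recomputation algorithms for memory-efficient backpropagation. *NeurIPS*, 2019.

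[17] B. Steiner, M. Elhoushi, J. Kahn and J. Hegarty. OLLA: Optimizing the lifetime and location of arrays to reduce the memory usage of neural networks. arXiv:2210.12924, 2022.

[18] J. Zhang, S. Ma, P. Liu and J. Yuan. Coop: Memory is not a commodity. *NeurIPS*, 2023.
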